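# The Price of Free Biases in Nuclear-Norm Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nuclear-norm matrix completion with unpenalized user and item biases. The biases can be trained jointly with the low-rank term, as in the BOMIC model of Ledent, Alves and Kloft, or fitted first by least squares. We consider a bounded $n\times n$ matrix, $N$ noiseless i.i.d. observations counted with multiplicity, and the truncated squared error.

When the sampling distribution has uniform marginals, joint training with a small enough penalty has error $O(\sqrt{nr\log N/N})$ at rank $r$. We construct a rank-one instance with uniform marginals on which the two-stage method has error at least $1/\mathrm{polylog}(n)$. This holds with probability $0.9$, for every penalty and every minimizer, at each sample size from $n\,\mathrm{polylog}(n)$ to $n^2$. An upper bound shows that the best-tuned two-stage method does attain a logarithmic rate.

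For arbitrary distributions, we construct a rank-one instance on which joint training has error at least $1/\mathrm{polylog}(n)$ at $N=n^{3/2}$, again for every penalty. Completion without biases has error $O(n/N)$ on the same instance. Thus the exponent $3/2$ of the distribution-free bound cannot be improved for BOMIC with unpenalized biases, even without noise.

## I. Introduction and related work

Many prediction tasks amount to filling in a table of which few entries have been measured. The table may hold movie ratings, treatment outcomes or species counts. We use the language of ratings, and call the rows users and the columns items.

The usual assumption is that the table has low rank, and the usual convex method is nuclear-norm regularization, as in SoftImpute [2]. In practice one adds a bias for each user and each item [3], which gives predictors

$$F_{ij}=u_i+v_j+Z_{ij}.\tag{1}$$

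They can be trained in two ways. (1) *In two stages:* fit the biases, then complete the matrix of residuals [4]. (2) *Jointly:* minimize one objective over all three terms.

Ledent, Alves and Kloft [1] built orthogonal inductive matrix completion around joint training, and named the instance (1) BOMIC. In their simulations it outperforms the two-stage method, which they call Biased SoftImpute (B-SI). They suggest that easily learned terms such as biases may be left unpenalized. For a norm-constrained version of the model, they show that about $nr\log n$ observations suffice under uniform marginals, and about $n^{3/2}\sqrt r$ in general. They note that it is unclear whether the latter bound is tight at low rank.

We ask how far these results can be improved when the biases are *free*, that is, unpenalized. All our statements concern bounded matrices, noiseless i.i.d. observations counted with multiplicity, and the truncated squared error. Our contributions are as follows.

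1. For BOMIC with free biases, the distribution-free exponent $3/2$ is sharp at rank one. No choice of the nuclear-norm penalty gives error below $1/\mathrm{polylog}(n)$ in the worst case at $N=n^{3/2}$ (Theorem III.1).
2. Under uniform marginals, the advantage of joint training is as large as the gap between a nearly linear and a quadratic sample size. BOMIC reaches error $1/\mathrm{polylog}(n)$ at rank one from $n\,\mathrm{polylog}(n)$ observations. Optimally tuned B-SI can miss that accuracy with $n^2$ observations (Theorems III.2 and III.3).
3. Under uniform marginals, the worst-case error of optimally tuned B-SI is logarithmic. At rank one and for $n\log^2n\le N\le n^2$, it lies between two inverse powers of $\log(N/n)$, once $n$ is large.

### A. Related work

Salakhutdinov and Srebro [5] showed that nuclear-norm regularization can need $n^{4/3}$ *noisy* observations of a low-rank matrix. Shamir and Shalev-Shwartz [6] proved the distribution-free upper bound $O(t\sqrt n)$ for matrices of nuclear norm $t$. Hazan, Kale and Shalev-Shwartz [7] matched it with a wide block of arbitrary signs, so their ground truth has *high rank*. Foygel et al. [8] treated uniform marginals and weighted norms. We borrow the idea of blocks that demand incompatible penalties from [5], and the shape of the wide block from [7], [8]. Our ground truth has rank one and no noise: the estimator itself creates the high-rank pattern.

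Robin et al. [9] analyse joint estimation of main effects and a low-rank term, assuming entrywise bounds on both components. They compare it numerically with a two-step method. Athey et al. [10] combine unpenalized biases with a nuclear norm for panel data. Jochmans and Weidner [11] relate the accuracy of least-squares biases to the connectivity of the observation graph. We know of no earlier proof of a sample-complexity separation between joint and two-stage training.

Our proofs also use the fast Walsh–Hadamard transform, the classical routing of flows in electrical networks, and the optimistic rates of [12], which were applied to the max-norm in [13].

## II. Description of the models

Let $R\in[-1,1]^{n\times n}$ have rank at most $r$, with $n\ge2$. We draw $N\geq 2$ positions independently from a distribution $\mathcal D$ and observe $R$ there. We say that $\mathcal D$ has *uniform marginals* if every row and every column has probability $1/n$. If position $(i,j)$ is drawn $N_{ij}$ times, set

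$$\langle A,A'\rangle_\Omega=\sum_{i,j}N_{ij}A_{ij}A'_{ij},\qquad \|A\|_\Omega^2=\langle A,A\rangle_\Omega .$$

Repeated observations are thus counted as in [1].

We write $\|\cdot\|_*$, $\|\cdot\|$, $\|\cdot\|_{\rm Fr}$ and $\|\cdot\|_\infty$ for the nuclear, spectral, Frobenius and entrywise maximum norms. The operator $P_S$ sets the entries outside $S$ to zero. The letters $C,c$ denote positive absolute constants.

Let $\mathcal B=\{u\mathbf 1^\top+\mathbf 1v^\top\}$ be the space of bias matrices, and define

$$\mathcal L_\lambda(B,Z)=\frac1{2\lambda}\|B+Z-R\|_\Omega^2+\|Z\|_*.\tag{2}$$

For $\lambda=0$, the first term is $0$ if the observations are fitted exactly and $+\infty$ otherwise.

### A. Joint training (BOMIC)

An output of BOMIC is any $F=\hat B+\hat Z$ such that $(\hat B,\hat Z)$ minimizes (2) over $B\in\mathcal B$ and all $Z$. With $P=I-\mathbf 1\mathbf 1^\top/n$, we have $\min_{B\in\mathcal B}\|F-B\|_*=\|PFP\|_*$. So this is the model of [1, Section II-B] with the bias penalties set to zero.

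### B. Two-stage training (B-SI)

An output of B-SI is any $F=\hat B+\hat Z$ such that $\hat B$ minimizes $\|B-R\|_\Omega$ over $\mathcal B$, and $\hat Z$ minimizes $\mathcal L_\lambda(\hat B,\cdot)$.

### C. Error

We measure

$$\operatorname{err}(F)=\mathbb E_{(i,j)\sim\mathcal D}\min\{1,(F_{ij}-R_{ij})^2\},$$

and write $\widehat{\operatorname{err}}(F)$ for the corresponding sample average. The truncation prevents a few huge predictions from producing a lower bound.

## III. Generalization bounds

### A. Distribution-free bounds

**Theorem III.1.**

(a) *For every $R$ and $\mathcal D$, with probability at least $0.9$, every output of BOMIC with $0\le\lambda\le\sqrt{N/n}$ satisfies*
$$\operatorname{err}(F)\le C\sqrt{\frac{n^{3/2}\sqrt r+n\log N}{N}}.$$

(b) *Let $C\le N\le n^{3/2}$. There are a rank-one $R\in\{-1,0,1\}^{n\times n}$ and a distribution $\mathcal D$ such that, with probability at least $0.9$, every output of BOMIC, for every $\lambda\ge0$, satisfies*
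$$\operatorname{err}(F)\ge(\log N)^{-128}.$$
*On this instance, minimum nuclear norm completion without biases has expected error at most $n/N$.*

Part (a) extends the bound of [1] to free biases. By part (b), its exponent $3/2$ is sharp. Although the biases have only $2n$ parameters, adding them can raise the sample size from nearly linear to $n^{3/2}$.

### B. Bounds assuming uniform marginals

**Theorem III.2.** *Suppose that $\mathcal D$ has uniform marginals and $\rho_*:=N/(nr\log N)\ge C$. With probability at least $0.9$ the following hold.*

(a) *Every output of BOMIC with $0\le\lambda\le\sqrt{N/n}$ has $\operatorname{err}(F)\le C/\sqrt{\rho_*}$.*

(b) *For some $\lambda$ depending on the sample, every output of B-SI has $\operatorname{err}(F)\le C/\log\rho_*$.*

Our main result is that the logarithm in (b) is unavoidable, up to its exponent.

**Theorem III.3.** *Let $C\le\bar\rho\le n$. There are a rank-one $R\in\{-1,0,1\}^{n\times n}$ and a distribution $\mathcal D$ with uniform marginals that have the following property. For each $N$ with $(\log\bar\rho)^{80}\le N/n\le\bar\rho$, with probability at least $0.9$, every output of B-SI, for every $\lambda\ge0$, satisfies*
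$$\operatorname{err}(F)\ge(\log\bar\rho)^{-80}.$$

Taking $\bar\rho=n$ gives a single instance on which B-SI remains above $(\log n)^{-80}$ from $N=n(\log n)^{80}$ to $N=n^2$.

Taking $\bar\rho=N/n$ gives an exponential gap in the accuracy $\epsilon$. At rank one, BOMIC needs $O(\epsilon^{-2}\log N)$ observations per user. B-SI has worst-case error at least $\epsilon$ whenever $C\le N/n\le\min\{n,\exp(\epsilon^{-1/80})\}$.

**Remark:** The lower bounds hold simultaneously for all $\lambda$, so cross-validation does not avoid them. They count only entries where $R_{ij}=0$ and $|F_{ij}|\ge1$, or where $R_{ij}=\pm1$ and $F_{ij}R_{ij}\le0$. Clipping the predictions to $[-1,1]$ therefore does not avoid them either.

**Remark (scope):** The results are asymptotic, and we have not optimized the exponents $80$ and $128$. The constructions use repeated observations, and we make no claim about deduplicated samples. The lower bounds concern free biases, so they do not cover the constrained estimator analysed in [1]. Indeed, the proof of Theorem III.2(a) also applies to any two-stage method whose first stage guarantees $\|\hat B\|_*\le Cn\sqrt r$.

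## IV. Overview of the constructions

The lower bounds combine three ingredients.

*Free biases amplify the data.* Along a chain of users and items, a rank-one matrix with entries $0$ and $1$ can be fitted exactly by biases that grow linearly. If the chain is observed often, the fitted biases reach a large size $K$. A rarely observed entry joining two distant parts of the chain then has a residual of order $K$.

*The residuals encode a Hadamard transform.* We arrange these large residuals as inner products between consecutive layers of a fast Hadamard transform in dimension $d$. Every completion of nearly minimal nuclear norm must approximately carry out the transform. Between the first and last layers, it then predicts entries of order $K/\sqrt d$, although the ground truth there is zero.

*There is one scale for each penalty.* The false pattern has a large nuclear norm, so removing it is expensive. For each $\lambda$ that is not too large, some $d$ makes the estimator keep it. Logarithmically many scales cover these penalties, and a larger $\lambda$ underfits a family of $2\times2$ blocks.

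## V. Conclusion

Under uniform marginals, training free biases jointly gives a polynomial worst-case learning curve, whereas fitting them first gives a logarithmic one. Under arbitrary sampling, free biases make the exponent $3/2$ sharp even for noiseless rank-one data. We have not determined the exact power of the logarithm for B-SI, or whether the factor $\sqrt r$ in Theorem III.1(a) is necessary.

## Appendix A. Proofs of the upper bounds

**Lemma A.1.** *Let $1\le t\le N^3$, and let $F$ range over the matrices $R+B+A$ with $B\in\mathcal B$ and $\|A\|_*\le t$. Then*
$$\mathbb E\sup_F\big(\operatorname{err}(F)-\widehat{\operatorname{err}}(F)\big)\le C\sqrt{\frac{n\log N}N}+C\sqrt{\frac{t\sqrt n}N}.$$
*If the marginals are uniform and $N\ge n\log n$, the last term can be replaced by $C(t/n)\sqrt{n\log N/N}$.*

*Proof.* By symmetrization, it suffices to bound the Rademacher complexity of the functions $\phi(B_{ij}+A_{ij})$, where $\phi(x)=\min(1,x^2)$. Fix the sample.

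Since $\|A\|_\infty\le t$, clipping $B$ to $[-t-1,t+1]$ does not change these functions. Rounding the result to multiples of $1/N$ changes them by at most $2/N$. The rounded values on the sample are determined by the position of $(u,v)\in\mathbb R^{2n}$ relative to $O(N^2t)$ hyperplanes. So there are at most $e^{Cn\log N}$ rounded patterns.

For a fixed pattern, the supremum over $A$ of the Rademacher average changes by at most $2/N$ when one sign changes. By McDiarmid's inequality, maximizing over patterns adds at most $C\sqrt{n\log N/N}$ to the largest expectation.

It remains to treat one pattern. Let $\Sigma_{ij}$ be the sum of the Rademacher signs at position $(i,j)$. Contraction gives the bound $2t\,\mathbb E\|\Sigma\|/N$. Under uniform marginals, the matrix Bernstein inequality gives $\mathbb E\|\Sigma\|\le C\sqrt{N\log N/n}$, where we also average over the sample.

In general we argue as in [6]. Positions with $N_{ij}>p$ contribute at most $N^{-1}\sum_{N_{ij}>p}\sqrt{N_{ij}}\le p^{-1/2}$. The other entries of $\Sigma$ are independent and sub-Gaussian with variance proxy $p$. By contraction they contribute at most $Ct\sqrt{pn}/N$. Take $p=N/(t\sqrt n)$. ∎

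The supremum in the lemma is nonnegative, so Markov's inequality turns it into a bound that holds with high constant probability.

*Proof of Theorems III.1(a) and III.2(a).* We may assume $N\ge n$. Comparing with $(B,Z)=(0,R)$ gives $\mathcal L_\lambda(\hat B,\hat Z)\le\|R\|_*\le n\sqrt r$. Hence $\|\hat Z-R\|_*\le2n\sqrt r$ and
$$\widehat{\operatorname{err}}(F)\le2\lambda n\sqrt r/N\le2\sqrt{nr/N}.$$
Apply Lemma A.1 with $t=2n\sqrt r$. ∎

*Proof of Theorem III.2(b).* The first stage is an orthogonal projection, so $\|\hat B\|_\Omega^2\le N$ and $\|R-\hat B\|_\Omega^2\le N$. Let
$$\Phi(\lambda)=\lambda\min_Z\mathcal L_\lambda(\hat B,Z)\in[0,N/2].$$
Every minimizer $\hat Z$ at $\lambda$ satisfies $\Phi(\lambda)-\Phi(\lambda/2)\ge\lambda\|\hat Z\|_*/2$.

Put $J=\lfloor\frac18\log_2\rho_*\rfloor$. By telescoping, one of the values $\lambda=2^{-j}N/(n\sqrt r)$ with $J\le j<2J$ satisfies
$$\lambda\|\hat Z\|_*\le N/J$$
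for all its minimizers. Fix this $\lambda$. In particular, $\|\hat Z\|_*\le4^Jn\sqrt r$.

Let $E=R-\hat B-\hat Z$. Optimality gives $|\langle E,A\rangle_\Omega|\le\lambda\|A\|_*$ for all $A$. Define $M_{ij}=\exp(-\hat B_{ij}^2/2J)$, and let $\circ$ denote the entrywise product. For $\zeta\sim\mathcal N(0,1/J)$ we have, entrywise,
$$M=\mathbb E\cos(\zeta\hat B),\qquad M\circ\hat B=J\,\mathbb E\,\zeta\sin(\zeta\hat B).$$
The entrywise exponential $\exp(\mathrm i\zeta\hat B)$ has rank one and entries of modulus one. Hence $\|M\circ A\|_*\le\|A\|_*$ for all $A$, and $\|M\circ\hat B\|_*\le n\sqrt J$. It follows that
$$\langle E,M\circ E\rangle_\Omega\le\lambda\big(n\sqrt r+n\sqrt J+\|\hat Z\|_*\big)\le CN/J.$$

At most $N/J$ observations have $\hat B_{ij}^2>J$, and $M_{ij}\ge e^{-1/2}$ on the others. Thus $\widehat{\operatorname{err}}(F)\le C/J$. Lemma A.1 with $t=(4^J+1)n\sqrt r$ adds at most $C4^J\rho_*^{-1/2}\le C\rho_*^{-1/4}\le C/J$. ∎

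## Appendix B. The basic construction

Let $\kappa$ be a sufficiently large integer and let $\delta=\kappa^{-8}$. The notation $o(\cdot)$ refers to $\kappa\to\infty$, uniformly in all other parameters. Fix
$$2\le k\le\kappa,\qquad d=4^k,\qquad q\in\{1,d\},\qquad K=9\sqrt{dq}.$$

### A. A Hadamard transform that biases can encode

The $4\times4$ matrix $Q=\frac12\mathbf 1\mathbf 1^\top-I$ is orthogonal, with entries $\pm\frac12$. Let $Q_t$ act as $Q$ on the $t$-th factor of $\mathbb R^d=(\mathbb R^4)^{\otimes k}$. Put $X_0=I$ and $X_t=Q_tX_{t-1}$. Then $H=X_k$ is orthogonal, with entries $\pm d^{-1/2}$.

Index the rows $z_\alpha$ of $X_0,\dots,X_k$ by disjoint *layers* $V_0,\dots,V_k$. A *link* is a pair $e=(\alpha,\beta)\in V_{t-1}\times V_t$ with $g_e:=\langle z_\alpha,z_\beta\rangle\ne0$. Links correspond to the nonzero entries of the $Q_t$. So $g_e=\pm\frac12$, and each index lies in at most eight links.

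Set $h_0=0$, $h_k=q^{-1/2}$, and $h_t=2+(t\bmod2)$ for $0<t<k$. For a link $e=(\alpha,\beta)\in V_{t-1}\times V_t$, define
$$s_e=\frac{h_t-h_{t-1}}{1-g_e},\qquad z_e=s_ez_\beta .$$
Then $2/3\le|s_e|\le6$. Let $V$ consist of all layer indices and all links, so that $|V|=(5k+1)d$. Let $\Gamma$ be the Gram matrix of $(z_i)_{i\in V}$.

Form $V'$ from $V$ by replacing each element of $V_k$ by $q$ copies, and let $V_k'$ be the set of these copies. Define $\Pi\in\mathbb R^{V\times V'}$ by

- $\Pi_{ii}=1$ for $i\notin V_k$;
- $\Pi_{\beta j}=q^{-1/2}$ if $j$ is a copy of $\beta\in V_k$;
- all other entries zero.

Then $\Pi\Pi^\top=I$. The matrix $G=\Gamma\Pi$ satisfies
$$\|G\|_*=\operatorname{Tr}\Gamma=\langle\Pi,G\rangle\le Cdk.$$

Let $S$ consist of the support of $\Pi$, together with the positions $(\alpha,e)$ and $(\beta,e)$ for all links $e=(\alpha,\beta)$. Let $T=V_0\times V_k'$, which is disjoint from $S$ and has $d^2q$ entries. The block $G_T$ has orthonormal rows and entries $\pm(dq)^{-1/2}$.

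**Lemma B.1.** *There are $a\in\mathbb R^V$ and $b\in\mathbb R^{V'}$ such that $G_{ij}=a_i+b_j$ on $S$. They satisfy $a=0$ on $V_0$, $a=q^{-1/2}$ on $V_k$, and $b=0$ on $V_k'$. The numbers $Ka_i$ and $Kb_j$ are integers in $[-45K,45K]$, and they take at most $C$ distinct values.*

*Proof.* On $V_t$ put $a=h_t$, and for $t<k$ put $b=1-h_t$. Put $b=0$ on $V_k'$. For a link $e=(\alpha,\beta)$ ending in $V_t$, put $b_e=s_e-h_t$ and $a_e=s_e^2-b_e$.

The identity is immediate on the support of $\Pi$ and at $(\beta,e)$. At $(\alpha,e)$ we have
$$a_\alpha+b_e=s_e-(h_t-h_{t-1})=s_eg_e=G_{\alpha e}.$$
All the values lie in $\frac1{9q}\mathbb Z\cap[-45,45]$, and $9q$ divides $K$. The values depend only on $h_{t-1}$, $h_t$ and $g_e$, so there are boundedly many. ∎

### B. Nearly optimal completions

Recall that $\|A\|_{\max}$ is the minimum, over factorizations $A=UW^\top$, of the largest row norm of $U$ times the largest row norm of $W$.

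**Lemma B.2.** *Suppose that $Z$ agrees with $G$ on $S$. Then $\|Z\|_*\ge\|G\|_*$. If also $\|Z\|_*\le\|G\|_*+\delta d$, there are $\mathcal I\subset V_0$ and $\mathcal J\subset V_k'$ with*
$$\|Z_{\mathcal I\times\mathcal J}\|_{\max}\le\frac2{\sqrt q},\qquad\sum_{\mathcal I\times\mathcal J}|Z_{ij}|\ge\frac12d\sqrt{dq}.$$

*Proof.* We have $\|Z\|_*\ge\langle\Pi,Z\rangle=\|G\|_*$, which is the first claim.

Write $Z=UW^\top$ with $\|U\|_{\rm Fr}^2=\|W\|_{\rm Fr}^2=\|Z\|_*\le Cdk$. Denote the rows by $u_i$ and $w_j$. Then
$$\|W-\Pi^\top U\|_{\rm Fr}^2=2\|Z\|_*-2\langle\Pi,Z\rangle\le2\delta d.\tag{S.1}$$
So $Z\Pi^\top=U(U+\Xi)^\top$ with $\|\Xi\|_{\rm Fr}^2\le2\delta d$.

The matrix $Z\Pi^\top$ agrees with $\Gamma$ at all pairs $(i,i)$, $(\alpha,e)$ and $(\beta,e)$. Each index occurs in boundedly many of these pairs. Summing over them, Cauchy–Schwarz gives
$$\sum|\langle u_i,u_{i'}\rangle-\Gamma_{ii'}|\le Cd\sqrt{k\delta}.\tag{S.2}$$
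Since $z_e=s_ez_\beta$, expanding the square and using (S.2) gives $\sum_e|u_e-s_eu_\beta|^2\le Cd\sqrt{k\delta}$. Next,
$$s_e\big(\langle u_\alpha,u_\beta\rangle-g_e\big)=\big(\langle u_\alpha,u_e\rangle-\Gamma_{\alpha e}\big)-\langle u_\alpha,u_e-s_eu_\beta\rangle .$$
Another application of Cauchy–Schwarz yields
$$\sum_e|\langle u_\alpha,u_\beta\rangle-g_e|\le Cdk^{3/4}\delta^{1/4}.\tag{S.3}$$

Let $U_t$ be the block of rows of $U$ indexed by $V_t$. We have
$$\|U_t-Q_tU_{t-1}\|_{\rm Fr}^2=\|U_t\|_{\rm Fr}^2+\|U_{t-1}\|_{\rm Fr}^2-2\langle Q_t,U_tU_{t-1}^\top\rangle .$$
The right side involves only the inner products controlled by (S.2) and (S.3). It vanishes when they equal their targets. So its sum over $t$ is at most $Cdk^{3/4}\delta^{1/4}$. Telescoping gives
$$\|U_k-HU_0\|_{\rm Fr}^2\le Cdk^{7/4}\delta^{1/4}=o(d).$$
Let $W_k$ be the block of $W$ indexed by $V'_k$. By (S.1), we obtain $\|W_k-G_T^\top U_0\|_{\rm Fr}^2=o(d)$.

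Equations (S.1) and (S.2) also give
$$\sum_{i\in V_0}\big||u_i|^2-1\big|=o(d),\qquad\sum_{j\in V_k'}\big||w_j|^2-1/q\big|=o(d).$$
Let $\mathcal I=\{i\in V_0:|u_i|^2\le2\}$ and $\mathcal J=\{j\in V_k':|w_j|^2\le2/q\}$. The max-norm bound follows. The discarded rows of $U_0$ and $W_k$ have total squared norm $o(d)$. Therefore
$$\sum_{\mathcal I\times\mathcal J}G_{ij}Z_{ij}=\langle G_T^\top U_0,W_k\rangle+o(d)=d+o(d).$$
Since $|G_{ij}|=(dq)^{-1/2}$ on $T$, the lemma follows. ∎

### C. A rank-one ground truth

A *large cell* is a set of indices, each of which labels one row and one column. It is the disjoint union of $V$, $V'$, and nonempty sets $\Lambda_l$ for the integers $|l|\le180K$. The sizes of the $\Lambda_l$ are chosen later.

Each index has a *level*. We put $\ell(i)=-4Ka_i$ on $V$, $\ell(j)=4Kb_j$ on $V'$, and $\ell=l$ on $\Lambda_l$. A level is *occupied* if it contains an index of $V\cup V'$. At most $C$ levels are occupied, and level $0$ is one of them.

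Let $(x_i,y_i)$ equal $(0,0),(0,1),(1,1),(1,0)$ when $\ell(i)\equiv0,1,2,3\pmod4$, respectively. Let $p_i=\lfloor(\ell(i)+2)/4\rfloor$. On the cell, define
$$R_{ij}=x_iy_j,\qquad B^*_{ij}=p_i-p_j+x_jy_j .$$
Then $B^*\in\mathcal B$ and $R_{ij}-B^*_{ij}=(x_i-x_j)y_j-(p_i-p_j)$.

Call a position *tight* if it lies outside $V\times V'$ and its two levels differ by at most one. Checking the four residues shows that $R=B^*$ on tight positions. On $V\times V'$ all levels are multiples of four, so $R=0$ and $R_{ij}-B^*_{ij}=K(a_i+b_j)$. In summary,
$$R-B^*=0\ \text{ on tight positions},\qquad R-B^*=KG\ \text{ on }S,\qquad R=B^*=0\ \text{ on }T.\tag{S.4}$$

Within a large cell, $\mathcal D$ will be supported on $S$, $T$ and tight positions, and it will be uniform on $T$. Let $m$ be the number of observations in $T$. Then
$$\min_Z\mathcal L_\lambda(B^*,Z)\le K\|G\|_*+\sigma,\qquad\sigma=\min\{41m/\lambda,\ 9\sqrt{dm}\}.\tag{S.5}$$
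For the first alternative, take $Z=KG$, extended by zero. It errs only on $T$, and by exactly $9$ there. For the second, also set the observed entries of $T$ to zero. This changes $Z$ by a matrix of rank at most $d$ and Frobenius norm at most $9\sqrt m$.

We will control the biases by routing through tight positions. Let $\pi_l$ be the uniform probability vector on $\Lambda_l$, and let $\pi_l^\circ$ be a probability vector on $\Lambda_l$. Let $\Theta_l$ be supported on $\Lambda_l\times(\Lambda_l\cup\Lambda_{l+1})$, with zero row sums and with column sums $\pi_{l+1}-\pi_l$. Writing $\mathbf e_i$ for the standard basis vectors, set
$$\Psi^{ij}=\mathbf e_i\pi_{\ell(i)}^\top+\pi^\circ_{\ell(j)}(\mathbf e_j-\pi_{\ell(j)})^\top+\sum_{l=\ell(i)}^{\ell(j)-1}\Theta_l .\tag{S.6}$$
If $\ell(j)<\ell(i)$, the sum means $-\sum_{l=\ell(j)}^{\ell(i)-1}\Theta_l$.

The matrix $\Psi^{ij}$ is supported on tight positions. It has the same row and column sums as $\mathbf e_i\mathbf e_j^\top$. Hence
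$$\Delta_{ij}=\langle\Psi^{ij},\Delta\rangle\qquad\text{for all }\Delta\in\mathcal B.\tag{S.7}$$

### D. From near-optimality to prediction errors

Call the sample in $T$ *regular* if every $A\in\mathbb R^T$ with $\|A\|_{\max}\le18\sqrt d$ satisfies
$$\frac{\|A\|_{\rm Fr}^2}{|T|}\le\frac Cm\big(\|A\|_\Omega^2+|T|\log^3m\big).\tag{S.8}$$
By Appendix E, given $m\ge2$ this holds with probability at least $1-1/m$.

**Proposition B.3.** *Consider a large cell in which each position of $S$ is observed at least $\nu$ times and the sample in $T$ is regular. Let $F=B^*+\Delta+\hat Z$ with $\Delta\in\mathcal B$. Suppose that each of*
$$\mathcal L_\lambda(B^*+\Delta,\hat Z)-K\|G\|_*,\qquad\|P_{S\cup T}\Delta\|_*,\qquad\lambda|V|/\nu$$
*is at most $\delta Kd/3$. Then the fraction of positions in $T$ with $|F_{ij}|\ge1$ is at least*
$$\frac{c\,m}{\lambda\delta Kd+|T|\log^3m}.$$

*Proof.* Let $\mathcal E=\|F-R\|_\Omega^2$ in the cell. If $\lambda=0$, then $\mathcal E=0$ and we read $\mathcal E/\lambda$ as $0$. On $V\times V'$, define
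$$Z=\hat Z+P_{S\cup T}\Delta-P_S(F-R).$$
By (S.4), $Z=KG$ on $S$ and $Z=F$ on $T$. Moreover,
$$\|P_S(F-R)\|_*\le\sqrt{|V|\mathcal E/\nu}\le\frac{\mathcal E}{4\lambda}+\frac{\lambda|V|}\nu .$$
The hypotheses therefore give $\|Z\|_*+\mathcal E/(4\lambda)\le K\|G\|_*+\delta Kd$.

Apply Lemma B.2 to $Z/K$. Its first claim gives $\mathcal E\le4\lambda\delta Kd$, and its second gives sets $\mathcal I,\mathcal J$. Let $A$ equal $F$ on $\mathcal I\times\mathcal J$ and zero on the rest of $T$. Then $\|A\|_{\max}\le18\sqrt d$ and $\|A\|_\Omega^2\le\mathcal E$. The average of $|A_{ij}|$ over $T$ is at least $9/2$.

If $f$ is the fraction of positions with $|A_{ij}|\ge1$, Cauchy–Schwarz gives
$$9/2\le1+\sqrt{f\,\|A\|_{\rm Fr}^2/|T|}.$$
Now use (S.8). ∎

### E. Small cells and assembly

A *small cell* has two indices, with $x=y=(1,-1)^\top$ and $R=xy^\top$.

**Lemma B.4.** *Suppose that all four positions of a small cell are observed and $\lambda\ge8\min N_{ij}$. Then every output of BOMIC or B-SI on that cell has a position with $F_{ij}R_{ij}\le0$.*

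*Proof.* Let $\varphi=4/\sum N_{ij}^{-1}$ and $B_{ij}=R_{ij}(1-\varphi/N_{ij})$. In this cell, $\mathcal B$ is the orthogonal complement of $R$. So $B\in\mathcal B$.

The weighted residual $(N_{ij}(R_{ij}-B_{ij}))$ equals $\varphi R$. It is orthogonal to $\mathcal B$ and has spectral norm $2\varphi\le\lambda$. Hence $(B,0)$ is optimal for both methods, and strict convexity of the loss gives $F=B$. The four numbers $\varphi/N_{ij}$ sum to $4$, so one of them is at least $1$. ∎

Our instances are disjoint unions of cells. Concatenating the vectors $x$ and $y$ gives a rank-one matrix $R=xy^\top$, and $\mathcal D$ is supported on the diagonal blocks.

The biases of different cells can be chosen independently. Also, $\|Z\|_*$ is at least the sum of the nuclear norms of the diagonal blocks of $Z$, with equality when $Z$ is block diagonal. Thus the restriction of any output to a cell is an output of the same method on that cell.

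## Appendix C. Proof of Theorem III.3

Let $\kappa$ be the largest integer with $\kappa^34^\kappa\le\bar\rho$, and put $\rho=N/n$. The hypotheses imply $\rho\ge\delta^{-7}$ and $\delta^3\rho\le4^\kappa$. We take $q=1$, so $K=9\sqrt d$.

### A. The distribution

Consider a large cell of scale $k$. Let $|\Lambda_l|=2|V|$ at occupied levels and $|\Lambda_l|=\sqrt d$ at all others. The cell has $n_k\le Cdk$ indices. In (S.6), take $\pi_l^\circ=\pi_l$ and $\Theta_l=\pi_l(\pi_{l+1}-\pi_l)^\top$.

Define a symmetric matrix $D^0$ on the cell. For $i\ne j$, put
$$D^0_{ij}=\frac1{5\max(|\Lambda_{\ell(i)}|,|\Lambda_{\ell(j)}|)}$$
in the following two cases:

- both indices lie in $\bigcup_l\Lambda_l$, and their levels differ by at most one;
- exactly one of them lies in $\bigcup_l\Lambda_l$, and their levels are equal.

The other off-diagonal entries are zero. Each row then has off-diagonal sum at most $4/5$. Choose the diagonal so that $D^0$ is doubly stochastic. Its support consists of tight positions, and its nonzero entries are at least $c/(dk)$.

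For all $i,j$ in the cell, we have
$$|\Psi^{ij}|\le CD^0\ \text{ entrywise},\qquad\sum_{s,t}\frac{(\Psi^{ij}_{st})^2}{D^0_{st}}\le C.\tag{S.9}$$
The first bound is immediate from (S.6). For the second, the first two terms of (S.6) contribute $O(1)$. The $O(\sqrt d)$ matrices $\Theta_l$ have disjoint supports, and each contributes at most $10/\sqrt d$.

We also have
$$\sum_{(i,j)\in T}\Psi^{ij}=d\,\mathbf 1_{V_0}\pi_0^\top+d\,\pi_0\mathbf 1_{V_k'}^\top-d^2\pi_0\pi_0^\top .$$
Since $|\Lambda_0|\ge d$, this is entrywise at most $5dD^0$ in absolute value. Now set
$$D=D^0+\frac{\delta^2}d\sum_{(i,j)\in S}(\mathbf e_i\mathbf e_j^\top-\Psi^{ij})+\frac{\delta^6}d\sum_{(i,j)\in T}(\mathbf e_i\mathbf e_j^\top-\Psi^{ij}).$$
The corrections have zero row and column sums. As $|S|\le Cdk$, they change each tight entry by a relative amount at most $C(\delta^2k+\delta^6)=o(1)$. So $D$ is doubly stochastic and $D\ge D^0/2$.

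For each $k=2,\dots,\kappa$, take $\lfloor n/(2\kappa n_k)\rfloor$ copies of this cell. Since $n\ge\kappa^34^\kappa$, the number of copies is at least $cn/(\kappa^2d)$.

Split the remaining indices, of which there are at least $n/2$, into small cells and possibly one singleton. A small cell has $D=\delta^5$ off the diagonal and $D=1-\delta^5$ on it. The singleton has $D=1$ and $x=y=0$. Let $\mathcal D$ be $1/n$ times the resulting block diagonal matrix. It has uniform marginals and does not depend on $N$.

### B. The sample

Consider the small cells, and the large cells with $d\le\delta^3\rho$. Call such a cell *good* if the count of every position outside $T$ is within a factor two of its mean. For a large cell, require also that $m$ is within a factor two of its mean $\delta^6\rho d$, and that the sample in $T$ is regular.

All the nonzero means are at least $1/\delta=\kappa^8$, and a cell has at most $e^{C\kappa}$ positions. By Chernoff's bound and Appendix E, a cell fails to be good with probability at most $3\delta$.

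By Markov's inequality and a union bound, with probability at least $1-6\kappa\delta\ge0.9$, at least half of the cells of each of these kinds are good. We work on this event, which does not depend on $\lambda$.

### C. The first stage

In a good large cell, put $\Delta=\hat B-B^*$. Equations (S.7) and (S.9) give
$$\|\Delta\|_\infty^2\le C\sum_{s,t}D^0_{st}\Delta_{st}^2\le C\|\Delta\|_\Omega^2/\rho .$$
The set $S$ receives at most $C\delta^2k\rho$ observations. So the normal equations and (S.4) give
$$\|\Delta\|_\Omega^2=\langle R-B^*,\Delta\rangle_\Omega\le CK\delta^2k\rho\,\|\Delta\|_\infty .$$
Hence $\|\Delta\|_\infty\le C\delta^2kK$. Since $\Delta$ has rank at most two and $|S|\le Cdk$,
$$\|\Delta\|_*+\|P_{S\cup T}\Delta\|_*\le Cdk\|\Delta\|_\infty=o(\delta Kd).\tag{S.10}$$

### D. The second stage

Suppose first that $\lambda>\delta^4\rho/4$. Then Lemma B.4 applies to every good small cell, and $\operatorname{err}(F)\ge c\delta^5$.

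Otherwise, let $k$ be the largest integer for which $d=4^k$ satisfies
$$d\le\delta^3\rho\qquad\text{and}\qquad\lambda\sqrt d\le\delta^4\rho .\tag{S.11}$$
Then $2\le k\le\kappa$. We verify the hypotheses of Proposition B.3 in each good cell of this scale. Recall that $Kd=9d^{3/2}$ and $m\le2\delta^6\rho d$.

By maximality of $k$, one of two cases holds.

- If $4d>\delta^3\rho$, then $\sqrt{dm}\le C\delta^{3/2}d^{3/2}$.
- If $2\lambda\sqrt d>\delta^4\rho$, then $m/\lambda\le4\delta^2d^{3/2}$.

In both cases $\sigma=o(\delta Kd)$. Let $Z$ attain the minimum in (S.5), and compare $\hat Z$ with $Z-\Delta$. Using (S.10), we get
$$\mathcal L_\lambda(\hat B,\hat Z)\le K\|G\|_*+\sigma+\|\Delta\|_*=K\|G\|_*+o(\delta Kd).$$
This is the first hypothesis, and (S.10) is the second. For the third, take $\nu=\delta^2\rho/(2d)$. By (S.11),
$$\lambda|V|/\nu\le C\delta^2kd^{3/2}=o(\delta Kd).$$

By (S.11) again, $\lambda\delta Kd\le9\delta^5\rho d$ and $|T|\log^3m\le C\kappa^3\delta^3\rho d$. Since $m\ge\delta^6\rho d/2$, the proposition gives $|F_{ij}|\ge1$ on at least a fraction $c\delta^3\kappa^{-3}$ of $T$. The ground truth is zero there.

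Each $T$ has mass $\delta^6d/n$, and there are at least $cn/(\kappa^2d)$ good cells of this scale. Therefore $\operatorname{err}(F)\ge c\delta^9\kappa^{-5}$.

For every $\lambda$, we conclude that $\operatorname{err}(F)\ge\delta^{10}\ge(\log\bar\rho)^{-80}$. ∎

## Appendix D. Proof of Theorem III.1(b)

Let $\kappa$ be the largest integer such that $d=4^\kappa$ satisfies $\delta^{-9}d^3\le N$. Then $N\le C\delta^{-9}d^3$ and $n\ge N^{2/3}\ge\delta^{-6}d^2$.

We use a single large cell with $k=\kappa$ and $q=d$. Thus $K=9d$, $|T|=d^3$ and $|V'|\le2d^2$. Put $\omega=\delta^{-3}$.

### A. The distribution

Let $|\Lambda_l|=\omega d^2$ at occupied levels, and $|\Lambda_l|=\lceil\omega d^2/|l|\rceil$ at all others. The cell has at most $C\omega\kappa d^2$ indices. At each occupied level, let $\pi_l^\circ$ be uniform on $\omega|V|$ indices of $\Lambda_l$.

Let $M_l$ be an extreme point of the set of nonnegative matrices on $\Lambda_l\times\Lambda_{l+1}$ with row sums $\pi_l$ and column sums $\pi_{l+1}$. It has at most $|\Lambda_l|+|\Lambda_{l+1}|$ nonzero entries. Put $\Theta_l=M_l-\operatorname{diag}(\pi_l)$. The row and column sums give
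$$\|\Theta_l\|\le C\frac{1+|l|}{\omega d^2},\qquad\|\Theta_l\|_{\rm Fr}^2\le C\frac{1+|l|}{\omega d^2}.\tag{S.12}$$

Call a position a *hub position* if it occurs in one of the first two terms of (S.6) for some $i\in V$ and $j\in V'$. Add $d^2$ small cells. We define $\mathcal D$ through the expected counts $N\mathcal D_{ij}$ below.

| Positions | Number of positions | Expected count of each |
|---|---|---|
| $S$ and the supports of the $\Theta_l$ | at most $C\omega\kappa d^2$ | $d$ |
| other hub positions | at most $C\omega^2\kappa d^3$ | $1/\delta$ |
| $T$ | $d^3$ | $\delta^3$ |
| small cells | $4d^2$ | $\delta^4d$ |

These counts sum to less than $N$, and fewer than $n$ indices are used. Put the remaining mass on one unused diagonal position. Set $x=y=0$ on all unused indices.

With probability $1-o(1)$, all the tabulated counts outside $T$, and the total $m$, are within a factor two of their means. With probability $1-o(1)$, the sample in $T$ is also regular. We work on these events.

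### B. The lower bound

If $\lambda\ge\delta^3d$, Lemma B.4 applies to every small cell. It gives $\operatorname{err}(F)\ge\delta^4d^3/N\ge c\delta^{13}$.

Suppose now that $\lambda<\delta^3d$. In the large cell, put $\Delta=\hat B-B^*$ and $\mathcal E=\|F-R\|_\Omega^2$. We have $\sigma\le9\sqrt{dm}\le C\delta^{3/2}d^2=o(\delta Kd)$. Joint optimality and (S.5) therefore give the first hypothesis of Proposition B.3. They also give
$$\|\hat Z\|_*\le C\kappa d^2,\qquad\mathcal E\le C\delta^3\kappa d^3.\tag{S.13}$$
The third hypothesis holds with $\nu=d/2$. It remains to bound $\|P_{S\cup T}\Delta\|_*$.

Take any $Y$ with $\|Y\|\le1$, and put $Y'=P_{S\cup T}Y$. The set $S\cup T$ has three parts:

- the rectangle $T$;
- the positions joining each $\beta\in V_k$ to its copies, which occupy disjoint sets of columns for different $\beta$;
- the other $O(\kappa d)$ positions of $S$, of which each row and column contains boundedly many.

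Hence $\|Y'\|\le C$. It follows that $|Y'\mathbf 1|\le Cd$ and $|Y'^\top\mathbf 1|\le C\sqrt{|V|}$.

Write
$$\Psi=\sum_{i,j}Y'_{ij}\Psi^{ij}=\Psi'+\Psi'',\qquad\Psi''=\sum_l\psi_l\Theta_l,$$
where $\Psi'$ collects the first two terms of (S.6). Since $|V'|\le|\Lambda_l|$ at occupied levels,
$$\|\Psi'\|_{\rm Fr}\le\frac{|Y'\mathbf 1|}{\sqrt{\omega d^2}}+\frac{2|Y'^\top\mathbf 1|}{\sqrt{\omega|V|}}\le C\omega^{-1/2}.$$

We bound $\psi_l$ part by part. The rectangle $T$ contributes nothing, because its rows and columns have level $0$. The second part contributes at most $d^{3/2}$, and only when $|l|\le36\sqrt d$. The third contributes at most $C\kappa d$, and all levels satisfy $|l|\le Cd$. Thus
$$|\psi_l|\le\frac{C\kappa d^2}{1+|l|}.$$

The matrices $\Theta_l$ have disjoint rows. Those whose indices $l$ have the same parity also have disjoint columns. So (S.12) gives
$$\|\Psi''\|\le C\kappa/\omega,\qquad\|\Psi''\|_{\rm Fr}^2\le C\kappa^3d^2/\omega\le d^2 .$$

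On tight positions, $\Delta=(F-R)-\hat Z$. Every position of $\Psi'$ is observed, and every position of $\Psi''$ is observed at least $d/2$ times. By (S.7) and (S.13),
$$\begin{aligned}
|\langle Y,P_{S\cup T}\Delta\rangle|=|\langle\Psi,\Delta\rangle|
&\le\|\Psi'\|_{\rm Fr}\sqrt{\mathcal E}+\|\Psi''\|_{\rm Fr}\sqrt{2\mathcal E/d}+\|\Psi\|\,\|\hat Z\|_*\\
&\le C\delta^{3/2}\kappa d^2=o(\delta Kd).
\end{aligned}$$
Taking the supremum over $Y$ proves the second hypothesis.

Now $m\ge\delta^3d^3/2$, $\lambda\delta Kd\le9\delta^4d^3$ and $|T|\log^3m\le C\kappa^3d^3$. Proposition B.3 gives $|F_{ij}|\ge1$ on at least a fraction $c\delta^3\kappa^{-3}$ of $T$. The mass of $T$ is at least $c\delta^{12}$.

For every $\lambda$, we conclude that $\operatorname{err}(F)\ge\delta^{16}\ge(\log N)^{-128}$.

### C. Completion without biases

Deleting a nonzero row or column strictly decreases the nuclear norm. So every minimum nuclear norm completion vanishes on the rows with $x_i=0$ and the columns with $y_j=0$. It is therefore correct wherever $R=0$, and also at every observed position.

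In the support of $\mathcal D$, the nonzero entries of $R$ lie in the small cells or in the supports of the $\Theta_l$. There are at most $n$ such positions. A position of mass $p$ contributes at most $p(1-p)^N\le1/N$ to the expected error. The total is at most $n/N$. ∎

## Appendix E. Miscellaneous lemmas

The following is the squared-loss case of [12, Theorem 1], simplified by the AM–GM inequality.

**Lemma E.1.** *Let $\mathcal H$ be a class of functions with $h^2\le b$. Suppose that its empirical Rademacher complexity is at most $\mathfrak R_m$ on every sample of size $m\ge2$. With probability at least $1-\eta$ over an i.i.d. sample of size $m$, every $h\in\mathcal H$ satisfies*
$$\mathbb Eh^2\le2\,\widehat{\mathbb E}h^2+C\Big(\mathfrak R_m^2\log^3m+\frac{b\log(1/\eta)}m\Big),$$
*where $\widehat{\mathbb E}$ is the sample average.*

**Lemma E.2** ([14]; see also [13]). *On every sample of size $m$, the $n_1\times n_2$ matrices with $\|A\|_{\max}\le\gamma$ have empirical Rademacher complexity at most $C\gamma\sqrt{(n_1+n_2)/m}$.*

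Given $m$, the observations in $T$ are independent and uniform. Apply the two lemmas with $n_1=d$, $n_2=dq$, $\gamma=18\sqrt d$, $b=\gamma^2$ and $\eta=1/m$. Then $\mathfrak R_m^2\le C|T|/m$, and (S.8) follows.
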